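# All-or-Nothing Learning of Communities from One Equilibrium of Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what one agreement equilibrium of a saturated opinion model reveals about its network. The network is a symmetric stochastic block model with $n$ agents and mean degree $\Delta$, and influence is positive. The answer depends on the precision of the observation. For all but countably many attention parameters, the exact equilibrium determines every edge with high probability. Under noise as small as $\Delta^{-c\Delta}$, no algorithm detects the communities better than guessing. With a known random input of vanishing amplitude and $\Delta=n^{o(1)}$, the transition is sharp and occurs at noise level $n^{-\Delta/2}$. Above this level the communities are undetectable, and below it the entire network can be reconstructed.

## I. Introduction

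Community detection from dynamics is motivated by the hope that communities are easier to learn than individual edges. Xing, Bizyaeva, and Johansson [1] posed this problem for equilibria of the nonlinear opinion model of [2]. For two equal communities and positive influence, they found that clustering one equilibrium fails, and they turned to many input-equilibrium pairs. They left noisy observations for future work. Their result leaves open whether the equilibrium lacks the information or only hides it from clustering. We show that it hides the whole network, and we quantify the precision needed to see any of the community structure.

### A. Related Work

Blind community detection for linear dynamics uses covariances of many snapshots [3], [4]. For the nonlinear model, the negative theorem of [1] concerns $k$-means, almost exact recovery, strongly disassortative graphs, and attention near the bifurcation. Later work develops graphon approximations [5] and algorithms based on polarized states [6]. The single-snapshot method of [7] infers coupling strengths when the graph and the classes are known.

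Linear independence of node features has been used to match feed-forward graph neural networks with color refinement, for generic weights [8] and under Schanuel's conjecture [9]. Those arguments proceed layer by layer. An equilibrium has no layers, so we use Ax's theorem [10].

An all-or-nothing transition is known for sparse regression with an independent Gaussian design [11]. Lattice reduction recovers discrete signals from one very precise measurement [12], [13], and our Theorem 3(iii) applies that method. Our problem differs from regression in three ways. The design vector depends on the unknown graph, symmetry couples the rows, and the labels carry a vanishing fraction of the graph's entropy.

Small-ball bounds for symmetric random matrices, with a loss of $C^n$, appear in [14]. Ruling out community detection requires a loss of only $e^{o(n)}$. We borrow exhaustive sampling from [15], stratification by the first scale of arithmetic structure from [16], and encoding by sparse row and column bases from [17].

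### B. Contributions

We characterize what an exact equilibrium determines on any connected graph, for generic attention. For the block model it determines the whole graph (Theorem 1). We then rule out detection by every algorithm under superpolynomially small noise. This holds at every fixed attention above the bifurcation, for assortative and disassortative graphs (Theorem 2). Finally, for one input-equilibrium pair we locate the sharp threshold between undetectability and full reconstruction (Theorem 3).

The main tool is a local limit bound for a sparse symmetric random matrix times a vector. It has the exact Gaussian constant and holds down to the scale set by the entropy of the matrix.

### C. Outline

Section II presents the models and Section III states the problem. Section IV gives the results and Section V concludes. Proofs are in the Appendix.

***Notation.*** The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbf 1$ is the all-one vector, and scalar functions act entrywise. Constants $c,C>0$ depend only on fixed parameters and may change between lines. The symbol $\iota$ denotes any quantity with $|\iota|\le C\Delta^{-c}$. An event holds w.h.p. if its probability tends to one as $n\to\infty$.

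## II. Preliminaries

### A. Nonlinear Opinion Dynamics

Let $A$ be the adjacency matrix of a simple undirected graph on $\mathcal V=\{1,\dots,n\}$. After rescaling time so that the damping is one, the model of [1], [2] reads

$$\dot x=-x+u\tanh(\alpha x+\gamma Ax)+b. \tag{1}$$

Here $u>0$ is the attention, $\alpha\ge0$ the self weight, $\gamma>0$ the influence weight, and $b$ the input.

Suppose that $b=0$, the graph is connected, and $u>u_1(A):=1/(\alpha+\gamma\lambda_{\max}(A))$. Then (1) has a unique positive equilibrium (Appendix A), called the *agreement equilibrium*.

A partition of $\mathcal V$ is *equitable* if the number of neighbors that an agent has in each cell depends only on the agent's own cell. These numbers form the *quotient matrix*. Color refinement computes the coarsest equitable partition.

### B. Stochastic Block Model

Let $n$ be even, and let $\sigma\in\{\pm1\}^n$ be uniform subject to $\sum_i\sigma_i=0$. Given $\sigma$, edges appear independently with probabilities $(1+\tau\sigma_i\sigma_j)\Delta/n$.

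**Assumption 1.** The parameters $\alpha\ge0$, $u>1/(1+\alpha)$, and $0<|\tau|<1$ are fixed. Moreover $\gamma=1/\Delta$ and $\log^4n\le\Delta\le n^{1/10}$.

Put $\bar A_\sigma=\frac\Delta n(\mathbf 1\mathbf 1^T+\tau\sigma\sigma^T)$. For a large constant $C_0$, w.h.p. the graph is connected and its degree vector $k=A\mathbf 1$ and adjacency matrix satisfy

$$\|k-\Delta\mathbf 1\|_\infty\le C_0\sqrt{\Delta\log n},\qquad \|A-\bar A_\sigma\|\le C_0\sqrt\Delta. \tag{2}$$

The first bound follows from Bernstein's inequality and the second from [18, Theorem 5.2]. A graph satisfying the first is called *near-regular*. Given $A$, the labels $\pm\sigma$ can be recovered exactly w.h.p. in polynomial time [19].

Let $\bar x>0$ solve $\bar x=u\tanh((1+\alpha)\bar x)$, and put $\lambda=u\operatorname{sech}^2((1+\alpha)\bar x)$. Concavity gives $(1+\alpha)\lambda<1$. Fix a small $r_0>0$ and let $\mathcal X=\{x:\|x-\bar x\mathbf 1\|_\infty\le r_0\}$.

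**Proposition 1.** If $A$ is near-regular and $\|b\|_\infty,\|e\|_\infty=o(1)$, then
$$F(x)=u\tanh(\alpha x+\gamma Ax+e)+b$$
maps $\mathcal X$ into itself and contracts the $\ell_1$ and $\ell_\infty$ distances by a factor $1-c$.

*Proof.* The Jacobian has row and column sums at most $(1+\alpha)\lambda+O(r_0)+o(1)$. Also $\|F(\bar x\mathbf 1)-\bar x\mathbf 1\|_\infty=o(1)$. ∎

The fixed point $x^*$ for $e=0$ extends the agreement equilibrium to small inputs. If $A$ is not near-regular, $x^*$ may be defined arbitrarily.

The accuracy of an estimate $\hat\sigma\in\{\pm1\}^n$ is $\mathrm{Acc}=\frac12+|\sigma^T\hat\sigma|/(2n)$.

**Definition 1.** The communities are *undetectable* if $\mathrm{Acc}\to1/2$ in probability for every estimator, however randomized or computationally expensive.

## III. Problem Formulation

The input $b$ is uniform on $[-\eta,\eta]^n$ and independent of $(\sigma,A)$, with $0\le\eta=o(1)$. The case $\eta=0$ is the unforced system. The observer knows the parameters and $b$, and sees
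$$\hat x=x^*+\varepsilon g,$$
where $g$ is an independent standard Gaussian vector.

**Problem.** For which noise levels $\varepsilon$ can the communities, or the graph, be learned from $(b,\hat x)$?

## IV. Detection Algorithms and Main Results

### A. Detection from an Exact Equilibrium

**Theorem 1.** Let $b=0$.

(i) For each $\alpha\ge0$ and $\gamma>0$, the following holds for all $u$ outside a countable set. Two connected graphs on $\mathcal V$ with $u>u_1$ have the same agreement equilibrium if and only if they have the same coarsest equitable partition and the same quotient matrix.

(ii) Under Assumption 1, for all $u$ outside a countable set, $A$ and $\pm\sigma$ can be recovered from $x^*$ w.h.p.

*Proof Sketch:* Ax's theorem shows that distinct opinions are linearly independent as functions of $u$. For generic $u$, the sum of an agent's neighboring opinions therefore identifies its summands. See Appendix A. ∎

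### B. Detection from a Noisy Equilibrium

**Theorem 2.** Suppose that Assumption 1 holds and $0\le\eta\le1/n$. There is $c>0$ such that the communities are undetectable whenever $\varepsilon\ge\Delta^{-c\Delta}$.

**Remark 1.** The noise may be smaller than every inverse power of $n$. Thus no method that tolerates polynomially small observation noise can beat guessing.

*Proof Sketch:* If $x$ has no arithmetic structure down to some scale, then $Ax$ is locally Gaussian at that scale. The equilibrium equation divides $Ax$ by $\Delta$, which excludes arithmetic structure in $x^*$ at a finer scale. Induction bounds the law of the data by $e^{o(n)}$ times a law independent of $\sigma$. See Appendices B–D. ∎

### C. Detection from One Input-Equilibrium Pair

Call a graph a *candidate* if it satisfies (2) for some balanced labeling.

**Algorithm 1 (Detection by Reconstruction).**

1. Find a candidate $A'$ with $\|\hat x-u\tanh(\alpha\hat x+\gamma A'\hat x)-b\|_\infty\le n\varepsilon$.
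2. Return $A'$ and the communities computed from it.

**Theorem 3.** Suppose that Assumption 1 holds and $0<\eta=o(1)$. Fix $\delta\in(0,1)$.

(i) Let $\Delta=n^{o(1)}$ and $\eta=\Delta^{-\kappa}$ with fixed $\kappa\in(0,1/3]$. If $\varepsilon\ge n^{-(1-\delta)\Delta/2}$, then the communities are undetectable.

(ii) Let $\Delta=n^{o(1)}$. If $\varepsilon\le\eta\, n^{-(1+\delta)\Delta/2}$, then Algorithm 1 returns $A$ and $\pm\sigma$ w.h.p. Without the restriction $\Delta=n^{o(1)}$, it suffices that $\varepsilon\le\eta\, n^{-(1+\delta)\Delta}$.

(iii) If $\varepsilon\le\eta\, e^{-n^2}$, then $A$ and $\pm\sigma$ can be found w.h.p. in time polynomial in $n$ and $\log(1/\eta)$.

**Remark 2.** For the inputs in (i), parts (i) and (ii) give a sharp threshold at
$$\log(1/\varepsilon)=\tfrac12\Delta\log n.$$
To leading order, this is the entropy of the graph per agent. A label carries only one bit, yet guessing 51% of the labels requires the same precision as finding every edge.

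For polynomial $\Delta$ and $\eta=1/n$, Theorems 2 and 3(ii) determine the required precision $\log(1/\varepsilon)$ up to a constant factor.

*Proof Sketch:* Part (i) uses an $L^2$ form of the local limit bound, which reaches the entropy scale. In (ii), competing graphs are sorted by the rank of $A'-A$. Low ranks are counted directly, and the $L^2$ bound controls high ranks. See Appendix E. ∎

## V. Conclusion

One agreement equilibrium encodes the whole network, while its leading digits do not reveal the communities. With a vanishing random input, detection and reconstruction become possible at the same precision.

Three questions remain open. For the unforced system we have no explicit precision that suffices for recovery. The decoder at the sharp threshold is an exhaustive search, and the efficient decoder needs more digits. All recovery results assume known model parameters.

## Appendix

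### A. Proof of Theorem 1

**Step 1 (the equilibrium).** Let $W=\alpha I+\gamma A$ and $u>u_1$. The iterates of $x\mapsto u\tanh(Wx)$ from $u\mathbf 1$ decrease and stay above a small multiple of the Perron vector. They therefore converge to a positive equilibrium $x$.

If two positive equilibria had $t=\min_i x_i/x_i'<1$, then $x\ge u\tanh(tWx')>tx'$, a contradiction. So $x$ is unique. The nonnegative Jacobian $J$ of the iteration satisfies $Jx<x$, so its spectral radius is below one and $x$ is analytic in $u$.

The iteration also shows that $x/u$ is nondecreasing in $u$. Hence $x/u\to\mathbf 1$ exponentially fast, and $h:=Wx=uW\mathbf 1+o(1)$ as $u\to\infty$.

Finally, $x$ is constant on the cells of any equitable partition, and it is determined by that partition and its quotient matrix. This proves the "if" direction of (i).

**Step 2 (linear independence).** Ax's theorem [10] states that if analytic functions $f_1,\dots,f_r$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

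Let $f_1,\dots,f_r$ be a basis of the additive group generated by the functions $2h_i(u)$. Each is a multiple of $u$ plus $o(1)$, so a constant rational combination must be zero. Thus Ax's theorem applies.

Each $\tanh h_i$ is a rational function of the $e^{f_j}$, and $h=uW\tanh h$. So all $f_j$ lie in $\mathbb C(u,e^{f_1},\dots,e^{f_r})$, and these $r+1$ generators are algebraically independent.

A relation $\sum_i v_i\tanh h_i=0$ among distinct functions $h_i$ is therefore an identity of rational functions in the $e^{f_j}$. Choose $u_0$ at which these $h_i$ take distinct values, and substitute $e^{tf_j(u_0)}$ for $e^{f_j}$. Then $\sum_i v_i\tanh(th_i(u_0))=0$ for all $t$. The $h_i(u_0)$ are distinct and positive, so the pole nearest the origin cannot cancel. Hence $v=0$.

**Step 3 (reading the graph).** Exclude the zeros of all nontrivial rational combinations of the distinct functions $x_i(u)$, over all connected graphs. This set is countable. For every remaining $u$, the distinct entries of $x$ are linearly independent over $\mathbb Q$. The identity
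$$\gamma(Ax)_i=\operatorname{artanh}(x_i/u)-\alpha x_i$$
then determines how many neighbors $i$ has in each level set of $x$, and these numbers depend only on $x_i$. The level sets thus form an equitable partition, which is the coarsest by Step 1. This proves (i).

**Step 4 (the block model).** Take the union of the exceptional sets over $n$. It suffices to show that w.h.p. no two agents have the same multiset of neighboring degrees, since then all cells are singletons. The argument follows the known approach for Erdős–Rényi graphs [20].

Fix $i\ne j$. Let $N$ consist of the neighbors of $i$ other than $j$ and the neighbors of $j$. Let $O$ consist of the agents other than $i$, $j$, and their neighbors. Reveal all pairs except those between $N$ and $O$.

W.h.p. the graph is near-regular and no two agents have five common neighbors. We may therefore restrict to revealed data with $\Delta/2\le|N|\le2\Delta$, $|O|\ge n-5\Delta$, and at most ten revealed edges at each member of $N$.

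The degrees in $N$ are now independent, and all other relevant degrees are known. By the local central limit theorem, each degree in $N$ takes each of the $K=\lfloor\sqrt\Delta\rfloor$ integer values following $\Delta$ with probability at least $c/K$. Write each law as a mixture with a uniform component on these values. Except with probability $e^{-c\Delta}$, at least $c\Delta$ degrees come from that component.

Their histogram is multinomial, with largest atom at most $C\sqrt\Delta\,(CK/\Delta)^{K/2}=o(n^{-2})$. A union bound over $i,j$ proves (ii). ∎

### B. Properties of the Equilibrium

**Lemma 1.** Fix a near-regular $A$ and $\|e\|_\infty=o(1)$. Let $\eta>0$ and $h=\eta/n^3$. The law of the fixed point of $F$ is at most twice a mixture of uniform laws on cubes of the grid $h\mathbb Z^n$.

*Proof.* The map $B(x)=x-u\tanh(\alpha x+\gamma Ax+e)$ is injective on $\mathcal X$. The fixed point has density $(2\eta)^{-n}\det DB$ on $\{\|B\|_\infty\le\eta\}$. On a grid cube, $\log\det DB$ varies by $O(nh)$. Every cube meeting the support lies in $\{\|B\|_\infty\le\eta+Ch\}$. Replacing the density by its maximum on each cube therefore gives total mass at most $(1+o(1))(1+C/n^3)^n\le2$. ∎

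The lower bounds concern two cases, with the following normalizations.

| Case | $\zeta$ | $\nu$ | $\beta$ |
|---|---|---|---|
| 1: $\eta\le1/n$ | $(k-\Delta\mathbf 1)/\sqrt\Delta$ | $\lambda\bar x/((1-\alpha\lambda)\sqrt\Delta)$ | $1$ |
| 2: $\eta=\Delta^{-\kappa}$ | $\sqrt3\,b/\eta$ | $\eta/(\sqrt3(1-\alpha\lambda))$ | $0$ |

Orient each edge by a fair coin, giving out-degrees $k^+$ and in-degrees $k^-$.

Let $p(t)\propto(\sin(t/4)/t)^4$ be a probability density. Its Fourier transform vanishes outside $[-1,1]$. Let $\xi$ have independent entries with density $p$ conditioned on $|t|\le\Delta^{1/8}$. The conditioned density is at most $(1+\iota)p$.

For $R\in[1,\infty]$, let $x^R$ be the fixed point of $F$ with $e=\gamma\nu\xi/R$, so that $x^\infty=x^*$. For a constant $\mu$ chosen below, put
$$z=z^R=(x^R-\mu\mathbf 1)/\nu,\qquad y=Az+\xi/R.$$
By Proposition 1,

$$\|z^R-z^\infty\|_\infty\le C\Delta^{-7/8}/R. \tag{3}$$

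Standardize $(k^-,y)$ as
$$w=(w',w'')=\Big(\frac{k^--\frac\Delta2\mathbf 1}{\sqrt{\Delta/2}},\ \frac{y}{\sqrt\Delta}-\beta\mathbf 1\Big).$$
Let $\Pi$ project onto the span of the restrictions of $\mathbf 1$ and $z$ to the two communities. For a large $C_1$ and a small $c_1$, define the convex set
$$\mathcal W=\{w\in\mathbb R^{2n}:\ \|w\|\le C_1\sqrt n,\ \ \|w\|_\infty\|z\|_\infty\le\Delta^{1/2-c_1},\ \ \|\Pi w''\|\le\Delta^{-c_1}\sqrt n\}.$$
Write $\chi_z(s)=\frac1n\sum_je^{\mathrm isz_j}$.

**Lemma 2.** There is $\mu=\bar x+o(1)$, independent of $\sigma$, for which the following event $\mathcal E$ holds w.h.p. The bounds (2) hold, and for all $R$ and $\xi$:

(a) $\|z\|_\infty\le C\sqrt{\log n}$, and the community means of $z_i$ and $z_i^2$ are $O(\Delta^{-3/4})$ and $1+\iota$.

(b) The vector $k^+-\frac\Delta2\mathbf 1$ has entries at most $C_0\sqrt{\Delta\log n}$ in modulus, norm $O(\sqrt{n\Delta})$, and community means $O(1)$.

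(c) $w\in\mathcal W$.

(d) $|\chi_z(s)|\le1-cs^2$ for $|s|\le4$. In Case 2, also $\|z\|_\infty\le\sqrt3+\iota$.

*Proof.* Condition on $\sigma$. Bernstein's and Chebyshev's inequalities give (b), and the same bounds for $k^-$.

Bernstein's inequality also gives $\|\zeta\|_\infty\le C\sqrt{\log n}$. Applied after conditioning on each neighborhood, it gives $\|A\zeta\|_\infty\le C\sqrt{\Delta\log n}$. The community means of

$$\zeta_i,\quad \zeta_i^2,\quad (A\zeta)_i/\sqrt\Delta,\quad \zeta_i(A\zeta)_i/\sqrt\Delta,\quad (A\zeta)_i^2/\Delta \tag{4}$$

are w.h.p. $O(n^{-1/3})$, $1+\iota$, $\beta+\iota$, $\iota$, and $O(1)$, respectively. Indeed, the expectations have these values, because in Case 1 conditioning on one edge at $j$ shifts $\mathbb E\zeta_j$ by $(1+\iota)/\sqrt\Delta$. Each corresponding sum has variance $O(n\Delta)$ by the Efron–Stein inequality.

Put $x^0=\bar x\mathbf 1+\nu\zeta$. Taylor expansion bounds $\|F(x^0)-x^0\|_\infty$, with $e=0$, by $C\log n/\Delta$ in Case 1 and by $C(\eta^2+\sqrt{\log n/\Delta})$ in Case 2. Contraction gives the same bounds for $\|x^*-x^0\|_\infty$.

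On near-regular graphs, the $\ell_1$ contraction makes each community sum of $x^*$ Lipschitz for the distance $\gamma\sum_{ij}|a_{ij}-a'_{ij}|+\|b-b'\|_1$. Take the maximal Lipschitz extensions to all graphs. They have variance $O(n)$ by Efron–Stein, and a common expectation $n\mu/2$ by symmetry. Hence both community means of $x^*$ are $\mu+O(n^{-1/3})$ w.h.p.

Together with (3) and $\Delta\ge\log^4n$, these estimates yield
$$\|z-\zeta\|_\infty(1+\|\zeta\|_\infty)\le\iota,$$
and the community means of $z-\zeta$ are $O(\Delta^{-7/8})$. This proves (a) and the sup-norm conditions in (c) and (d).

By (2), $\|A(z-\zeta)\|\le\iota\sqrt{n\Delta}$, so (4) gives the rest of (c). Finally, w.h.p. a positive fraction of the $\zeta_i$ lies in each of $\pm[0.3,0.4]$. The identity $1-|\chi_z(s)|^2=n^{-2}\sum_{i,j}(1-\cos s(z_i-z_j))$ then gives (d). ∎

### C. Local Limit Bounds

In the *Poisson model*, the out-degrees are independent Poisson variables of mean $\Delta/2$. Each arc leaving $i$ independently chooses its head from
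$$\pi_i(j)=(1+\tau\sigma_i\sigma_j)/n.$$
The matrix $A$ is the arc matrix plus its transpose. The arc counts are independent Poisson variables. Comparing pair by pair shows that, on near-regular graphs,

$$\text{oriented block model law}\ \le\ e^{C\Delta^2}\times\text{Poisson model law}. \tag{5}$$

In this subsection $\sigma$ and $z$ are deterministic. For head laws $\pi_i'=(1+\iota)\pi_i$, the characteristic function of $(k^-,Az)$ given $k^+$ is $\prod_i\phi_i^{k_i^+}$, where
$$\phi_i(\psi,\theta)=\sum_j\pi_i'(j)\,e^{\mathrm i(\psi_j+\theta_iz_j+\theta_jz_i)}.$$
Here $\psi\in\mathbb T^n$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$.

Fix a small $c_0>0$. Call $z$ *$(R,\rho)$-generic* if
$$|\chi_z(s)|\le1-c_0\min(1,s^2)\ \text{ for } |s|\le2R,\qquad |\chi_z(s)|\le\rho\ \text{ for } n^5\le|s|\le2R.$$
Put $\rho_0=\Delta^2/\sqrt n$, and note that $\rho_0\le\Delta^{-3}$.

**Lemma 3.** Let $m\in\{\Delta/2,\Delta\}$, $m_i=(1+\iota)m$, $\rho_0\le\rho=o(1)$, and $1\le R\le\rho^{-(1-\delta)m}$ for a fixed $\delta\in(0,1)$. If $z$ satisfies Lemma 2(a) and is $(R,\rho)$-generic, then
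$$\int_{\mathbb T^n\times[-R,R]^n}\prod_i|\phi_i|^{m_i}\,d\psi\,d\theta\le e^{\iota n}\Big(\frac{\sqrt2\,\pi}{m}\Big)^n.$$
For large $n$, the constants in $\iota$ do not depend on $\rho$ or $R$.

*Proof.* **Step 1 (decoupling by sampling).** Fix $(\psi,\theta)$ and sample a multiset $T$ of $N=\lceil n/\Delta^2\rceil$ uniform indices. Let $\chi_T(s)=N^{-1}\sum_{j\in T}e^{\mathrm isz_j}$. With positive probability, both of the following hold:

- For all $i$, the sample estimates of $\phi_i$ and of $\sum_j\pi_i'(j)=1$ have error at most $\rho_0$.
- $|\chi_T-\chi_z|\le\rho_0$ on $[-2R,2R]$.

Indeed, Hoeffding's inequality bounds each failure probability by $Ce^{-c\Delta^2}$, and a net of $e^{O(\Delta\log n)}$ frequencies suffices. Choose such a $T$, and an index $i_0$ maximizing $|\phi_i|$.

The *chart* of $(\psi,\theta)$ records $T$ and $i_0$, together with $(\psi_j,\theta_j)_{j\in T}$, $\theta_{i_0}$, and $\arg\phi_{i_0}$ rounded to multiples of $1/n$. There are at most $(Cn^3R)^{N+1}\le e^{\iota n}$ charts, so it suffices to treat one. Within a chart,
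$$|\phi_i|\le|f_i(\theta_i)|+C\rho_0,\qquad f_i(s)=\sum_{j\in T}c_{ij}e^{\mathrm isz_j}.$$
The coefficients depend only on the chart, and satisfy $\sum_j|c_{ij}|=1$ and $c/N\le|c_{ij}|\le C/N$.

**Step 2 (localizing $\theta$).** Choose an even integer $m'=(1-\iota)m$ with $m'\le\min_im_i-\Delta^{0.9}$. Let $\theta_i^*$ maximize $|f_i|$ on $[-R,R]$. We claim that

$$\int_{|s|\le R,\ |s-\theta_i^*|>\Delta^{-1/4}}(|f_i(s)|+C\rho_0)^{m'}ds\le e^{-c\sqrt\Delta}. \tag{6}$$

The summands of $f_i(s)$, scaled to modulus one, have weighted mean squared distance $2(1-|f_i(s)|)$ from $e^{\mathrm i\arg f_i(s)}$. Comparing $s$ with $\theta_i^*$ by the triangle inequality gives
$$1-|\chi_T(s-\theta_i^*)|\le C(1-|f_i(s)|).$$
Thus $|f_i|\le1-c\Delta^{-1/2}$ on the domain of (6).

Suppose that $|f_i|>\rho^{1/3}$ at points $s_1,\dots,s_K$ of $[-R,R]$ that are mutually at least $n^5$ apart. For suitable unit complex numbers $\omega_l$, Cauchy–Schwarz gives
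$$K^2\rho^{2/3}\le\frac CN\sum_{j\in T}\Big|\sum_l\omega_le^{\mathrm is_lz_j}\Big|^2\le C(K+2K^2\rho).$$
So $K\le C\rho^{-2/3}$, and the set where $|f_i|>\rho^{1/3}$ has measure at most $n^6$. Its contribution to (6) is at most $n^6e^{-c\sqrt\Delta}$, which suffices because $\sqrt\Delta\ge\log^2n$.

For the remaining set, let $l$ be the least even integer with $l\ge(1-\delta)m$. The weight $(1-|s|/2R)_+$ has a nonnegative Fourier transform. Expanding the even power and replacing each coefficient by $C/N$ therefore gives
$$\int_{-R}^R|f_i|^l\le2\int(1-|s|/2R)_+|f_i|^l\le C^l\int_{-2R}^{2R}|\chi_T|^l\le C^l(n^5+R\rho^l)\le C^\Delta.$$
The remaining set contributes at most $C^\Delta(2\rho^{1/3})^{m'-l}\le e^{-\Delta}$. This proves (6).

**Step 3 (localizing $\psi$).** Using the rounded values, put $\psi_j^*=\arg\phi_{i_0}-\theta_{i_0}z_j-\theta_j^*z_{i_0}$. Define
$$\mathcal B_1=\{j:|\theta_j-\theta_j^*|>\Delta^{-1/4}\},\qquad \mathcal B_2=\{j\notin\mathcal B_1:\operatorname{dist}_{\mathbb T}(\psi_j,\psi_j^*)>\Delta^{-1/9}\}.$$
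Since $\|z\|_\infty\le C\Delta^{1/8}$, each $j\in\mathcal B_2$ contributes at least $c\Delta^{-2/9}/n$ to
$$1-|\phi_{i_0}|=\sum_j\pi'_{i_0}(j)\big(1-\cos(\psi_j+\theta_{i_0}z_j+\theta_jz_{i_0}-\arg\phi_{i_0})\big).$$
Maximality of $|\phi_{i_0}|$ then gives $\prod_i|\phi_i|^{\Delta^{0.9}}\le e^{-c\sqrt\Delta|\mathcal B_2|}$.

Let $\mathcal B=\mathcal B_1\cup\mathcal B_2$, $U=\mathcal V\setminus\mathcal B$, and $\Psi=\prod_{i\in U}|\phi_i|^{m'}$. The variables indexed by $U$ lie in a box centered at $(\psi^*,\theta^*)$. Let $I(\mathcal B)$ be the supremum, over the other variables, of the integral of $\Psi$ on this box. By (6), the chart contributes at most

$$\sum_{\mathcal B\subseteq\mathcal V}e^{-c\sqrt\Delta|\mathcal B|}I(\mathcal B). \tag{7}$$

**Step 4 (the Gaussian constant).** Let $\Lambda$ be the product of triangular weights of height one, centered at zero, whose widths are $\Delta^{1/20}$ times those of the box. Then $\Lambda\ge e^{-\iota n}$ on the centered box.

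The function $\Psi$ is a nonnegative characteristic function, and $\Lambda$ has a nonnegative Fourier transform. Hence $\int\Psi(v_0+v)\Lambda(v)\,dv$ is largest at $v_0=0$, where $v=(\psi,\theta)$ ranges over vectors supported on $U$. It follows that $I(\mathcal B)\le e^{\iota n}\int\Psi\Lambda$.

On the support of $\Lambda$, all phases have size $\iota$. Therefore $\Psi\le e^{-(1-\iota)mQ/2}$ there, where
$$Q=\sum_{i\in U}\operatorname{Var}_{J\sim\pi_i}(\psi_J+\theta_iz_J+\theta_Jz_i)\ge0.$$
The subspace $\Pi\psi=\Pi\theta=0$ has codimension at most eight. On it,
$$Q=(1+\iota)\|\theta\|^2+\sum_j\sum_{i\in U}\pi_i(j)(\psi_j+\theta_jz_i)^2\ge\Big(1-\iota-\frac{C|\mathcal B|\log n}{n}\Big)(\|\psi\|^2+2\|\theta\|^2).$$
If $|\mathcal B|\le cn/\log n$, Gaussian integration gives
$$I(\mathcal B)\le e^{\iota n}n^{C|\mathcal B|}(\sqrt2\,\pi/m)^n.$$
The eight exceptional directions cost only $n^C$, because the support of $\Lambda$ has diameter $O(\sqrt n)$. These sets contribute the required amount to (7), since $(1+n^Ce^{-c\sqrt\Delta})^n\le2$.

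For larger sets use $I(\mathcal B)\le1$. Their total contribution is at most $2^ne^{-cn\Delta^{1/4}}\le m^{-n}$. ∎

Let $Z$ be the density of $(k^-,Az+\xi/R)$ on $\mathbb Z^n\times\mathbb R^n$ in the Poisson model, given $k^+$. Define
$$\varphi(k^-,y)=(\sqrt2\,\pi\Delta)^{-n}e^{-\|w\|^2/2}.$$
This function has total mass $e^{\iota n}$ and does not depend on $\sigma$.

**Lemma 4.** Let $z$ and $k^+$ satisfy Lemma 2(a),(b). Let $z$ be $(R,\rho)$-generic with $R\ge1$ and $\rho_0\le\rho=o(1)$.

(i) If $R\le\rho^{-\Delta/4}$, then $Z\le e^{\iota n}\varphi$ wherever $w\in\mathcal W$.

(ii) If $R\le\rho^{-(1-\delta)\Delta}$, then $\int_{w\in\mathcal W}Z^2/\varphi\le e^{\iota n}$.

*Proof.* Fix $t=(t',t'')\in\mathcal W$. Let $w^0$ denote $w$ computed with $\xi=0$, so that $|t^T(w-w^0)|\le\iota n$. An arc $i\to j$ adds
$$X_{ij}=(\sqrt2\,t_j'+t_i''z_j+t_j''z_i)/\sqrt\Delta$$
to $t^Tw^0$, and $|X_{ij}|\le\iota$.

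We have $\mathbb E\,t^Tw^0=\iota n$, by three estimates:

- $\sum_ik_i^+\pi_i(j)=\Delta/2+O(1)$ for every $j$.
- $k_i^+\sum_j\pi_i(j)z_j=O(\Delta^{1/4})$ for every $i$.
- The vector with entries $\Delta^{-1/2}\sum_ik_i^+\pi_i(j)z_i-\beta$ is bounded and constant on communities. Its inner product with $t''$ is therefore $O(\sqrt n\|\Pi t''\|)$.

Expanding the square gives $\sum_{i,j}k_i^+\pi_i(j)X_{ij}^2=\|t\|^2+\iota n$. Here one first replaces $k_i^+$ by $(1+\iota)\Delta/2$, and each cross term then contains a community mean of $t_i''$, $t_i''z_i$, or $z_i$. Hence
$$\mathbb Ee^{t^Tw^0}\le e^{\|t\|^2/2+\iota n}.$$
Let $Z_t$ be the density obtained with head laws $\pi_i'(j)\propto\pi_i(j)e^{X_{ij}}$ and untruncated noise. Changing measure gives

$$Z\,e^{t^Tw}\le e^{\|t\|^2/2+\iota n}Z_t. \tag{8}$$

For (i), Fourier inversion and Lemma 3 with $m=\Delta/2$ give $\|Z_t\|_\infty\le e^{\iota n}(\sqrt2\,\pi\Delta)^{-n}$. Take $t=w$ in (8).

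For (ii), Plancherel's identity and Lemma 3 with $m=\Delta$ give $\|Z_t\|_2^2\le e^{\iota n}(2\sqrt2\,\pi\Delta)^{-n}$. Let $t\sim N(0,I_{2n}/4)$. For $w\in\mathcal W$,
$$\mathbb E[e^{2t^Tw};\,t\in\mathcal W]=e^{\|w\|^2/2}\,\mathbb P\{N(w/2,I_{2n}/4)\in\mathcal W\}\ge\tfrac12e^{\|w\|^2/2},$$
because $\mathcal W$ is convex and contains a standard Gaussian vector w.h.p. Squaring (8) and averaging over $t$ yields
$$\int_{w\in\mathcal W}Z^2/\varphi\le e^{\iota n}2^{-n}\,\mathbb Ee^{\|t\|^2}=e^{\iota n}.\qquad∎$$

### D. Proof of Theorem 2

We are in Case 1. Define $G_i(x)=\Delta[\operatorname{artanh}((x-b_i)/u)-\alpha x]$ on $[\bar x-r_0,\bar x+r_0]$, and extend it by its tangent lines. It is convex, with $G_i'=\Theta(\Delta)$. The fixed point equation for $x^R$ says that $y=Az+\xi/R$ satisfies

$$y_i=\big(G_i(\mu+\nu z_i)-\mu k_i\big)/\nu. \tag{9}$$

Put $\rho=\Delta^{-c_2}$ and $R_1=\rho^{-\Delta/4}$, with $c_2\in(0,1/2)$ to be chosen.

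**Step 1 (a reference law).** Under $\mathbb Q$, draw independently the labels $\sigma$, the input $b$, Poisson out-degrees $k^+$, and $(k^-,y)$ from the normalized $\varphi$. Define $z$ by (9).

Given a near-regular graph and $b$, the map $z\mapsto y(z)-Az$ has Jacobian $\operatorname{diag}(G_i')-A$. By Hadamard's inequality, its determinant is at most $e^{\iota n}\prod_iG_i'$ in modulus.

Change variables from $\xi/R$ to $z$, sum over oriented graphs, and use (5). Given $(\sigma,b)$, the density of $(k^+,k^-,z^R)$ on $\mathcal E$ is at most
$$e^{\iota n}\,\mathrm{Poi}(k^+)\,Z(k^-,y(z))\prod_iG_i'.$$
By Lemma 4(i), for $1\le R\le R_1$,

$$\text{the law of }(\sigma,b,k^\pm,z^R)\text{ on }\mathcal E\cap\{z^R\text{ is }(R,\rho)\text{-generic}\}\text{ is at most }e^{\iota n}\mathbb Q. \tag{10}$$

This $\iota$ does not depend on $c_2$. Choose $c_2$ so small that $\iota=o(\rho^2)$.

**Step 2 (regularity of the reference law).** Under $\mathbb Q$, the $z_i$ are independent given $(b,k^+)$.

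Given also $k_i^-$, the density of $z_i$ is the product of the monotone function $G_i'/\sqrt\Delta$ and a bounded unimodal function. Its total variation is $O(\sqrt\Delta)$, so $|\mathbb E_{\mathbb Q}e^{\mathrm isz_i}|\le C\sqrt\Delta/|s|$.

Since $\nu\sqrt\Delta=\Theta(1)$, summing over $k_i^-$ bounds the density of $z_i$ by $Ce^{-c(z-z_0)^2}$ for some $z_0$. Thus $sz_i$ modulo $2\pi$ has uniformly bounded density for $|s|\ge1$. For small $c_0$, this gives $|\mathbb E_{\mathbb Q}e^{\mathrm isz_i}|\le1-4c_0$ in that range.

**Step 3 (genericity of the equilibrium).** Let $E(s)=1-2c_0$ on $[1,n^5)$ and $E(s)=\rho/2$ on $[n^5,\infty)$. Let $s^*$ be the least $s\ge1$ with $|\chi_{z^\infty}(s)|\ge E(s)$. On $\mathcal E$, Lemma 2(d) gives $s^*>2$.

By (3), $|\chi_{z^R}(s)-\chi_{z^\infty}(s)|\le C\Delta^{-7/8}=o(\rho)$ for $|s|\le4R$. So if $s^*\in(2R,4R]$, two things happen. The vector $z^R$ is $(R,\rho)$-generic, and $|\chi_{z^R}(s^*)|$ exceeds the bounds of Step 2 by at least $\rho/4$.

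Apply (10), Hoeffding's inequality under $\mathbb Q$, and a net of frequencies. This gives
$$\mathbb P\{\mathcal E,\ 2R<s^*\le4R\}\le e^{\iota n}\,Rn^2e^{-c\rho^2n}\le e^{-c\rho^2n/2}.$$
Sum over the powers of two $R\le R_1$. W.h.p. $s^*>2R_1$, so $z^{R_1}$ is $(R_1,\rho)$-generic.

**Step 4 (undetectability).** By (3), replacing $x^*$ by $x^R$ changes the joint law of labels and data by at most $\sqrt n/(R\varepsilon)$ in total variation. This tends to zero for $R=R_1$ and $\varepsilon\ge\Delta^{-c_2\Delta/5}$.

Under $\mathbb Q$, the data are independent of $\sigma$. For fixed $a>0$, every estimator therefore satisfies

$$\mathbb Q\{\mathrm{Acc}\ge\tfrac12+a\}\le2(n+1)e^{-2a^2n}. \tag{11}$$

This bound absorbs the factor $e^{\iota n}$ in (10). ∎

### E. Proof of Theorem 3

**1) Proof of (i).** We are in Case 2. Take $R=\rho_0^{-(1-\delta/2)\Delta}$. Since $\Delta=n^{o(1)}$, we have $R\varepsilon\ge n$, so we may replace $x^*$ by $x^R$. The fixed point equation expresses $(b,x^R)$ as a function of $(k^+,k^-,z,y)$. We give the observer this entire tuple.

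Given a near-regular graph and $\xi$, each row of the Jacobian $DB$ in Lemma 1 has norm $1-\alpha\lambda+\iota$. By Hadamard's inequality, the density of $z$ is at most $e^{\iota n}(2\sqrt3)^{-n}$. On $\mathcal E$ it is thus at most $e^{\iota n}q(z)$, where $q$ is uniform on the cube in Lemma 2(d).

The vector $z$ is $(R,\rho_0)$-generic w.h.p., by three arguments:

- For $|s|\le4$, use Lemma 2(d).
- For $4\le|s|\le n^5$, the event $\sup_s|\chi_z(s)|>1/2$ has $q$-probability at most $e^{-cn}$.
- For $n^5\le|s|\le2R$, use Lemma 1. On each grid cube the $z_j$ are independent and $|\mathbb Ee^{\mathrm isz_j}|\le C/n^2$. Hoeffding's inequality and a net bound the failure probability by $CRn^2e^{-c\Delta^4}$.

By (5), the density of the tuple on $\mathcal E$ is at most $e^{\iota n}\mathrm{Poi}(k^+)q(z)Z(k^-,y)$. Let $\mathbb Q$ be the product law in which the normalized $\varphi$ replaces $Z$. It is independent of $\sigma$, so (11) holds. Cauchy–Schwarz and Lemma 4(ii) give
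$$\mathbb P\{\mathrm{Acc}\ge\tfrac12+a\}\le o(1)+e^{\iota n}\,\mathbb Q\{\mathrm{Acc}\ge\tfrac12+a\}^{1/2}=o(1).$$

**2) Proof of (ii).** W.h.p. $A$ passes the test in Algorithm 1. If $A'$ also passes, then $M=A'-A$ satisfies $\|Mx^*\|_\infty\le n^2\varepsilon$.

Let $M$ be an integer matrix of rank $r$, and let $v$ be uniform on a cube of side $h'$. Conditioning on the coordinates outside a nonsingular $r\times r$ minor gives

$$\sup_{v_0}\mathbb P\{\|Mv-v_0\|_\infty\le t\}\le(2t/h')^r. \tag{12}$$

By Lemma 1, a fixed $M$ therefore survives with probability at most $2(2n^5\varepsilon/\eta)^r$. Given $A$, there are $n^{(1+o(1))\Delta}$ possible nonzero rows of $M$. Applying this bound to single rows proves the second assertion of (ii).

For the first assertion, put $\delta'=\delta/20$ and $\delta_1=c\delta'^3$ with $c$ small.

**Step 1 (rank $r\le\delta_1n$).** The rows of $M$ are spanned by $r$ rows with at most $3\Delta$ nonzero entries each. So $M$ is supported on at most $3\Delta r$ agents.

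On this support, (2) writes $M$ as a matrix of norm at most $2C_0\sqrt\Delta$ plus a matrix of rank at most two. The latter has norm at most $\min(2\Delta,6\Delta^2r/n)$. Summing squared singular values shows that $M$ has at most $C\Delta r$ nonzero entries.

Let $H$ be the set of rows with more than $\delta'\Delta$ nonzero entries, and let $L$ be its complement. Then $|H|\le Cr/\delta'$. By (2), the block $M_{HH}$ has at most $C\sqrt\Delta|H|+C\Delta|H|^2/n\le\delta'\Delta r$ nonzero entries.

Extend a column basis of $M_{LL}$ to a column basis of $M_{L\mathcal V}$ using $t$ columns from $H$. The compression of $M$ to $\ker M_{LL}\oplus\mathbb R^H$ has a zero diagonal block and off-diagonal blocks of rank $t$. Hence $2t\le r$.

A matrix is determined by an indexed row basis and an indexed column basis. So $M$ is determined by $H$, the block $M_{HH}$, at most $2r$ rows from $L$, and the $A'$-neighborhoods of $t$ agents from $H$. There are at most $n^{(1/2+5\delta')\Delta r}$ possibilities. The total survival probability is at most
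$$\sum_{r\ge1}2\big(2n^{5-\delta\Delta/4}\big)^r=o(1).$$

**Step 2 (a short list).** Let $v$ be the fractional part of $x^*/h$, where $h=\eta/n^3$. For a surviving $M$, the vector $Mv$ is within $\varepsilon'=n^5\varepsilon/\eta$ of $\mathbb Z^n$ in sup norm. By Lemma 1, at the cost of a factor two we may take $v$ uniform on $[0,1)^n$ and independent of $A$.

Put $\delta_2=\delta\delta_1/4$ and $R=\lfloor\rho_0^{-(1-\delta_2)\Delta}\rfloor$. By Hoeffding's inequality, w.h.p. $z=\sqrt{12}\,(v-\frac12\mathbf 1)$ satisfies Lemma 2(a) and is $(R,\rho_0)$-generic. Fix such a $v$.

Restrict the Poisson model to $\|k^+-\frac\Delta2\mathbf 1\|_\infty\le C_0\sqrt{\Delta\log n}$. For each such $k^+$, Lemma 3 gives $\|Z_0\|_2\le1$, where $Z_0$ is the untilted density with untruncated noise. Since $p\ge c$ on $[-\sqrt{12},\sqrt{12}]$,
$$\sum_{k^-,\,K}\mathbb P\{k^-,\ Av\in K\mid k^+\}^2\le(C/R)^n,$$
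where $K$ runs over the cubes of the grid $R^{-1}\mathbb Z^n$.

Forgetting $k^-$ and reducing modulo $\mathbb Z^n$ merges at most $n^{4n}$ terms at a time. Mixing over $k^+$ preserves the resulting bound, by convexity. So for two independent samples from the restricted model, the event that $(A'-A)v$ is within $1/R$ of $\mathbb Z^n$ has measure at most $n^{6n}R^{-n}$.

Every candidate has an orientation with $|k_i^+-k_i^-|\le1$ for all $i$. Its mass in the restricted model is therefore at least $n^{-(1+o(1))n\Delta/2}$. Let $\mathcal L$ be the list of candidates for which $Mv$ is within $1/R$ of $\mathbb Z^n$. By (5) and Markov's inequality, $|\mathcal L|\le n^{\delta_2n\Delta}$ w.h.p.

**Step 3 (rank $r>\delta_1n$).** Condition on $A$ and on the grid cube of side $1/(n^2R)$ containing $v$. Consider the candidates that can survive somewhere in this cube. They form a subset of $\mathcal L$ that is fixed by the conditioning, and for each of them the integer vector nearest to $Mv$ is fixed too.

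By (12), each survives with probability at most $(2n^2R\varepsilon')^r\le n^{-\delta\delta_1n\Delta/3}$. Since $\delta_2<\delta\delta_1/3$, a union bound eliminates them all.

**3) Proof of (iii).** Let $\varepsilon_0=\eta e^{-n^2}$ and let $a_i$ be row $i$ of $A$, so that $G_i(x_i^*)=a_i^Tx^*$. Round $\hat x/\varepsilon_0$ and $G_i(\hat x_i)/\varepsilon_0$ to an integer vector $X$ and an integer $Y$. W.h.p., for every $i$, the lattice
$$\{(v,t,v^TX-tY):v\in\mathbb Z^n,\ t\in\mathbb Z\}$$
contains a vector of norm at most $2n^2$, given by $(v,t)=(a_i,1)$.

The LLL algorithm [21] finds, in polynomial time, a nonzero lattice vector at most $2^{n/2}$ times as long as the shortest. For its output, $v'=v-ta_i$ satisfies $\|v'\|_\infty\le2^n$ and $|v'^Tx^*|\le2^n\varepsilon_0$.

By Lemma 1 and (12), the probability that any nonzero integer vector has these properties is at most $2^{n^2+O(n)}e^{-n^2}=o(1)$. Hence $v=ta_i$ with $t\ne0$, which recovers the row. ∎
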